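\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prD}{\mathcal{T}}
\newcommand{\prB}{\mathcal{B}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fL}{\mathfrak{L}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}
\title{On Landau's eigenvalue theorem for chirped supports\\ and the growth of nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of a time-frequency limiting operator are determined to first order when both support sets are chirped gratings, that is, preimages of periodic sets under non-linear phase functions. The gratings are refined at rates $\beta^{\alpha_1}$ and $\beta^{\alpha_2}$, where $\beta\to\infty$ is the bandwidth and $0<\alpha_1,\alpha_2<1$. For analytic phases whose iterated Poisson brackets span no non-zero constant, the eigenvalues have a limit law, which is described by a nilpotent group. Landau's zero-one law survives exactly when this group is abelian. For non-critical rates, and gratings with one opening per period and duty cycle $\eta$, the limiting fraction of degrees of freedom that remains is of order $\eta^D$, where $D$ is the degree of growth of the group. The time-bandwidth product would predict $\eta^2$. For Fresnel zone plates on the line with $\alpha_1=\alpha_2$, the exponent runs through $2,4,10,14,24,\dots$ as the rate crosses $1/2,2/3,3/4,4/5,\dots$. When the number of zones is $\beta^{1-o(1)}$ but $o(\beta)$, these deterministic sets obey the Wachter law of random supports.
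\end{abstract}

\section{Introduction}
How many degrees of freedom does a signal keep when its observation window and its spectrum are both broken into a very large number of small pieces? For a window and a spectrum of fixed shape, the count is proportional to the product of their measures. This principle goes back to Landau, Pollak and Slepian~\cite{SP,LP}. Its general form is Landau's theorem~\cite{Landau}: as one of the two sets is dilated, the eigenvalues of the time-frequency limiting operator concentrate at zero and one, and the product counts those near one. Franceschetti~\cite{F} replaced the dilation by two linear maps acting at independent rates, and used the result to count the channels that cross a cut-set of an electromagnetic field. He closed by proposing the study of non-linear scalings that preserve spectral concentration while splitting the supports into many small subdomains.

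We consider a basic scaling of this kind, in which a periodic grating is pulled back by a non-linear phase function and then refined. A quadratic phase gives a Fresnel zone plate. We determine when concentration survives, and then turn to a question that does not seem to have been raised: \emph{what replaces the product of the measures when it does not?}

Suppose that two zone plates on the line each transmit a fraction $\eta$ of their support and have about $\beta^\alpha$ zones, where $\beta$ is the bandwidth. As $\beta\to\infty$, the fraction of the degrees of freedom that remains at any fixed accuracy has the following order in $\eta$:
\[
\begin{array}{c|cccccc}
\alpha & (0,\frac12) & (\frac12,\frac23) & (\frac23,\frac34) & (\frac34,\frac45) & (\frac45,\frac56) & \cdots\\[2pt] \hline
\text{fraction} & \eta^2 & \eta^4 & \eta^{10} & \eta^{14} & \eta^{24} & \cdots
\end{array}
\]
The limiting measures of the supports are the same in every column. The exponents are degrees of growth of nilpotent groups, for the following reason. Each grating is a function of a unitary chirp, one in time and one in frequency. A commutator of length $j$ of the two chirps carries a phase of size $\beta^{1-j(1-\alpha)}$. Long commutators therefore disappear in the limit, and the chirps generate a nilpotent group whose class increases with $\alpha$. We prove a limit law of this type in every dimension, for two independent rates, and for analytic phases satisfying condition (H) below. We prove the formula for the exponent when, in addition, the rates are non-critical and the gratings have one opening per period and equal duty cycles.

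The closest earlier results lie at the two ends of the table. At the left end are the estimates of the number of intermediate eigenvalues, which begin with Landau and Widom~\cite{LW}. They now cover general domains, through the work of Marceca, Romero and Speckbacher~\cite{MRS}, Kulikov and Dam Larsen~\cite{KL}, and Hughes, Israel and Mayeli~\cite{HIM}; see also the componentwise bounds of Azimifard~\cite{Az}. For our zone plates, \cite[Theorem 1.4]{HIM} gives $\sum\lambda_k(1-\lambda_k)=O(\beta^{2\alpha}\log\beta)$. This already yields the first column, but it exceeds the whole trace for $\alpha\geq1/2$. The uncertainty principle of Donoho and Stark~\cite{DS} allows arbitrary sets, but requires a small product of measures. At the right end are supports chosen at random. For these, Tulino, Caire, Shamai and Verd\'u~\cite{TCSV} and Farrell~\cite{Farrell} obtained free independence and Wachter's law~\cite{Wachter} in the setting of the discrete Fourier transform. To our knowledge, the infinite sequence of laws between these two ends is new.

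Section~\ref{sec:results} states the theorems and Section~\ref{sec:app} applies them to degrees of freedom and cut-sets. Section~\ref{sec:conc} discusses their scope. The proofs are in the Appendix.

\section{Statement of the results}\label{sec:results}
After fixing notation, we state the results for polynomial phases on the line, where no group theory is needed. The general statements follow.

Let $P,Q\subset\R^N$ be bounded measurable sets of positive Lebesgue measure $m(\cdot)$. With $\mathcal Ff(u)=\int f(x)e^{-ix\cdot u}dx$, the time-limiting and band-limiting projections on $L^2(\R^N)$ are $\prD_Pf=\one_Pf$ and $\prB_Qf=\mathcal F^{-1}\one_Q\mathcal Ff$. We put
\[
n_\beta=(\beta/2\pi)^N\,m(P)\,m(Q).
\]

\begin{thm}[Landau \cite{Landau}]\label{th:landau}
For $0<\epsilon<1$, the operator $\prD_P\prB_{\beta Q}\prD_P$ has $n_\beta+o(n_\beta)$ eigenvalues in $[\epsilon,1]$ as $\beta\to\infty$.
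\end{thm}

Let the \emph{phases} $\varphi$ and $\psi$ be non-constant real analytic functions on connected open neighborhoods of $\overline P$ and $\overline Q$. Let $E$ and $F$ be Borel subsets of the unit circle, whose normalized measures $\eta_1,\eta_2\in(0,1)$ we call the \emph{duty cycles}. The chirped supports are
\[
P_\tau=\{x\in P: e^{i\tau\varphi(x)}\in E\},\qquad Q_\rho=\{u\in Q: e^{i\rho\psi(u)}\in F\},
\]
where $\tau,\rho\to\infty$ with $\beta$. We write $N_\beta(\epsilon)$ for the number of eigenvalues in $[\epsilon,1]$ of
\[
\mathcal U=\prD_{P_\tau}\prB_{\beta Q_\rho}\prD_{P_\tau}.
\]
Since $m(P_\tau)\to\eta_1m(P)$ and $m(Q_\rho)\to\eta_2m(Q)$, Theorem~\ref{th:landau} suggests that
\begin{equation}\label{eq:landau}
\lim_{\beta\to\infty}N_\beta(\epsilon)/n_\beta=\eta_1\eta_2\qquad\text{for all }0<\epsilon<1.
\end{equation}
When $E$ and $F$ are arcs with the same duty cycle $\eta$, the notation $N_\beta(\epsilon)\asymp\eta^Dn_\beta$ means that
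\[
c\,\eta^D\leq\liminf_{\beta\to\infty}\frac{N_\beta(\epsilon)}{n_\beta}\leq\limsup_{\beta\to\infty}\frac{N_\beta(\epsilon)}{n_\beta}\leq C\eta^D,
\]
with positive constants that depend neither on $\eta\in(0,1)$ nor on the positions of the arcs.

\begin{thm}\label{th:line}
Let $N=1$, let $\varphi,\psi$ be polynomials of degree at least two, let $E,F$ be arcs of duty cycle $\eta$, and let $\tau=\rho$. Fix $0<\epsilon<1$.

(a) There are integers $D_1<D_2<\cdots$, depending only on $\varphi$ and $\psi$, such that
\[
N_\beta(\epsilon)\asymp\eta^{D_k}n_\beta\qquad\text{if }\tau=\beta^\alpha,\quad\frac{k-1}{k}<\alpha<\frac{k}{k+1}.
\]
The first three are always $2,4,10$. For $\varphi=x^2$ and $\psi=u^2$,
\begin{equation}\label{eq:fresnel}
D_k=k(k+1)/2+\lceil k/2\rceil^2.
\end{equation}

(b) If $\tau/\beta\to0$ and $\log\tau/\log\beta\to1$, then
\begin{equation}\label{eq:wachter}
\lim_{\beta\to\infty}\frac{N_\beta(\epsilon)}{n_\beta}=(2\eta-1)_++\int_\epsilon^1\frac{\sqrt{\lambda\,(4\eta(1-\eta)-\lambda)_+}}{2\pi\lambda(1-\lambda)}\,d\lambda.
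\end{equation}
\end{thm}

We now allow any dimension, analytic phases, and two independent rates
\begin{equation}\label{eq:rates}
\tau=\beta^{\alpha_1},\qquad\rho=\beta^{\alpha_2},\qquad0<\alpha_1,\alpha_2<1.
\end{equation}
Put $\gamma_1=1-\alpha_1$ and $\gamma_2=1-\alpha_2$. The Poisson bracket of two functions of $(x,u)$ is $\{f,g\}=\nabla_uf\cdot\nabla_xg-\nabla_xf\cdot\nabla_ug$. An iterated bracket in which $\varphi(x)$ occurs $j$ times and $\psi(u)$ occurs $k$ times has \emph{length} $j+k$ and \emph{weight} $j\gamma_1+k\gamma_2$. The phases themselves have length one. We assume:
\begin{itemize}
\item[(H)] No rational linear combination of brackets of length at least two is a non-zero constant.
\end{itemize}
Condition (H) holds for polynomials that have critical points $x_0,u_0\in\mathbb C^N$. Indeed, by the Jacobi identity such a combination has the form $\{\varphi,f\}+\{\psi,g\}$ with polynomials $f,g$, so it vanishes at $(x_0,u_0)$. In particular, (H) holds in Theorem~\ref{th:line}.

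Let $\fL_\gamma$ be the rational vector space of functions spanned by the brackets of weight $\gamma$. Form the external direct sum
\[
\fn=\bigoplus_{0<\gamma\leq1}\fL_\gamma,
\]
and declare brackets of weight greater than one to be zero. This is a finite-dimensional nilpotent Lie algebra over $\Q$. The Baker--Campbell--Hausdorff formula turns it into a group $\exp\fn$. We let $G$ be the subgroup generated by
\[
a=\exp\varphi,\qquad b=\exp\psi.
\]
For $g=\exp(\sum H_\gamma)\in G$, with $H_\gamma\in\fL_\gamma$, define
\[
\theta(g)=\begin{cases}\displaystyle\frac1{m(P)m(Q)}\int_{P\times Q}e^{iH_1}\,dx\,du&\text{if }H_\gamma=0\text{ for all }\gamma<1,\\[6pt]0&\text{otherwise.}\end{cases}
\]
This is a positive definite function on a central subgroup, extended by zero. It therefore defines a unitary representation of $G$, and a trace $\theta$ on the von Neumann algebra generated by that representation. In this algebra we consider the spectral projections
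\[
p=\one_E(a),\qquad q=\one_F(b),
\]
and the probability measure $\nu$ on $[0,1]$ given by $\int f\,d\nu=\theta(f(pqp))$.

We call the rates \emph{non-critical} if $\fL_1=0$. This is the case whenever $j\gamma_1+k\gamma_2\neq1$ for all positive integers $j,k$. The representation is then the regular representation on $\ell^2(G)$, and $\nu$ does not depend on $P$ or $Q$.

\begin{thm}\label{th:limit}
Assume (H) and (\ref{eq:rates}). For every $0<\epsilon<1$,
\[
\nu((\epsilon,1])\leq\liminf_{\beta\to\infty}\frac{N_\beta(\epsilon)}{n_\beta}\leq\limsup_{\beta\to\infty}\frac{N_\beta(\epsilon)}{n_\beta}\leq\nu([\epsilon,1]).
\]
\end{thm}

The next theorem decides which of these scalings preserve spectral concentration.

\begin{thm}\label{th:criterion}
Assume (H) and (\ref{eq:rates}). Landau's law (\ref{eq:landau}) holds if and only if $G$ is abelian, that is, if and only if
\[
\alpha_1+\alpha_2<1\qquad\text{or}\qquad\nabla\varphi(x)\cdot\nabla\psi(u)\equiv0.
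\]
If $G$ is not abelian, the rates are non-critical, and $E,F$ are arcs, then the support of $\nu$ is the whole interval $[0,1]$.
\end{thm}

Let $G=G_1\supset G_2\supset\cdots$ and $\fn=\fn^1\supset\fn^2\supset\cdots$ be the lower central series. Since $\varphi$ and $\psi$ generate $\fn$, the group $\exp\fn$ is the Mal'cev completion of $G$, and the torsion-free rank $d_j$ of $G_j/G_{j+1}$ equals $\dim_\Q\fn^j/\fn^{j+1}$; see \cite[Ch.~6]{Segal}. By the theorem of Bass~\cite{Bass} and Guivarc'h~\cite{Guivarch}, the number $v(R)$ of elements of $G$ of word length at most $R$ satisfies
\begin{equation}\label{eq:bass}
c_1R^D\leq v(R)\leq c_2R^D\quad(R\geq1),\qquad D=\sum_jj\,d_j.
\end{equation}
The integer $D$ is the \emph{degree of growth} of $G$.

\begin{thm}\label{th:growth}
Assume (H) and (\ref{eq:rates}), with non-critical rates, and let $E,F$ be arcs of duty cycle $\eta$. For every $0<\epsilon<1$,
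\[
N_\beta(\epsilon)\asymp\eta^Dn_\beta.
\]
The constants depend only on $\epsilon$ and on the group $G$ with its generators $a,b$.
\end{thm}

Landau's exponent is the case $G=\mathbb Z^2$, $D=2$. The next case is the discrete Heisenberg group, with $D=4$.

\section{Application of the results}\label{sec:app}
\subsection{The number of degrees of freedom}
Consider the signals of energy at most one whose spectrum lies in $\beta Q_\rho$. As in \cite{F}, let $\mathcal N_\epsilon$ be the least dimension of a subspace that approximates all of them within $\epsilon$ in $L^2(P_\tau)$. By the formula for Kolmogorov widths in Hilbert space~\cite{Pinkus}, $\mathcal N_\epsilon$ is the number of eigenvalues of $\mathcal U$ greater than $\epsilon^2$. Under the hypotheses of Theorem~\ref{th:growth}, we therefore have
\[
\mathcal N_\epsilon\asymp\eta^Dn_\beta\qquad(0<\epsilon<1).
\]
For the linear scalings of \cite{F}, the leading term of $\mathcal N_\epsilon$ does not depend on the accuracy. Here, if $G$ is not abelian, Theorem~\ref{th:criterion} shows that every fixed improvement in accuracy costs a positive fraction of $n_\beta$ additional dimensions. It is the exponent $D$ that remains independent of $\epsilon$.

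\subsection{Cut-set of two-dimensional circular domains}
We adopt the model of \cite{F} for a field of bandwidth $\Omega$, observed for a time $T$ on a circle of normalized radius $r$. The variables $x_1,x_2$ are time and angle, and $\Omega u_1,\Omega u_2$ are frequency and wavenumber. Thus $\beta=\Omega$ and
\[
P=[-T/2,T/2]\times[-\pi,\pi],\qquad Q=\{|u_1|\leq1,\ |u_2|\leq r|u_1|\},\qquad n_\beta=\Omega^2rT/\pi.
\]
Suppose that the receiver listens in time slots defined by $\varphi=x_1^2$, and that the sources occupy sub-bands defined by $\psi=u_1^2$. Take arcs of duty cycle $\eta$, and $\tau=\rho=\Omega^\alpha$ with $(k-1)/k<\alpha<k/(k+1)$. The brackets are the same as on the line, so
\[
\mathcal N_\epsilon\asymp\eta^{D_k}\,\Omega^2rT/\pi,
\]
with $D_k$ given by (\ref{eq:fresnel}). The length of the cut enters as before, but the loss caused by the two allocations depends on how finely they are divided.

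Suppose instead that the sources occupy bands of wavenumbers, defined by $\psi=u_2^2$. The two gratings now act on non-conjugate coordinates, as do the two linear scalings in \cite[Theorem~2]{F}. The bracket $\{\varphi,\psi\}$ vanishes, and Theorem~\ref{th:criterion} gives $\mathcal N_\epsilon=\eta^2\Omega^2rT/\pi+o(\Omega^2)$ for every $0<\alpha<1$.

\subsection{Logarithmic scalings}
The exponents depend on the phases. Let $P,Q$ be compact intervals in $(0,\infty)$, and take $\varphi=\log x$ and $\psi=\log u$, so that the cells have constant relative width. Then
\[
\{\varphi,\psi\}=-\frac1{xu},\qquad\{\psi,f(xu)\}=-\{\varphi,f(xu)\}=f'(xu).
\]
The brackets of length $j\geq2$ span the line of $(xu)^{1-j}$, and (H) holds. For the arcs and rates of Theorem~\ref{th:line}(a), Theorem~\ref{th:growth} gives the exponents $1+k(k+1)/2$, that is, $2,4,7,11,\dots$. From the third step on, and for small $\eta$, these gratings retain more degrees of freedom than quadratic ones with the same rates.

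\subsection{Comparison with random supports}
Formula (\ref{eq:wachter}) is the law found for random submatrices of the discrete Fourier transform~\cite{Farrell}. Theorem~\ref{th:line}(b) produces it from explicit sets, for instance from two zone plates with $\tau=\rho=\beta/\log\beta$. For $\eta<1/2$ and $4\eta(1-\eta)<\epsilon<1$, it gives $N_\beta(\epsilon)=o(\beta)$. In contrast, on every step of Theorem~\ref{th:line}(a), $N_\beta(\epsilon)$ is of order $\beta$. This parallels Kesten's spectral distinction between amenable and free groups~\cite{Kesten}.

\section{Concluding remarks}\label{sec:conc}
For finely divided supports, the measures of the two sets no longer determine the number of degrees of freedom, even in order of magnitude. For the chirped supports studied here, the missing information is the Lie algebra generated by the two phases, truncated at a weight set by the rates.

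Theorem~\ref{th:growth} identifies the exponent but not the constant, and the limit $\beta\to\infty$ is taken with $\eta$ fixed. At critical rates we have the limit law but no formula for the exponent. Condition (H) excludes two linear phases with a non-zero bracket, for which the commutator of the chirps is a scalar that oscillates with $\tau\rho/\beta$. We have also not treated gratings for which $\tau$ or $\rho$ is comparable to $\beta$ or larger. It would be useful to know how fast $\eta$ may tend to zero with $\beta$ before the exponent changes.

\appendix
\subsection{Proof of Theorem~\ref{th:limit}}\label{app:limit}
Landau's argument uses the traces of $\mathcal U$ and $\mathcal U^2$. We need the traces of all powers, and we reduce them to traces of words in the two chirps.

Put $\hbar=1/\beta$ and $\hat u=-i\hbar\nabla$, so that $\prB_{\beta Q_\rho}=\one_{Q_\rho}(\hat u)$. Choose bounded open sets $P'\supset\overline P$ and $Q'\supset\overline Q$ whose closures lie in the domains of the phases, and let $\mathcal O=P'\times Q'$. Modify the phases outside $P'$ and $Q'$ so that they become real functions in $C_c^\infty(\R^N)$. This changes neither $\mathcal U$ nor any bracket on $\mathcal O$.

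We write $\Tr$ for the operator trace multiplied by $(2\pi\hbar)^N$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms defined by $\Tr$, and $\|\cdot\|$ is the operator norm. Let $\Op$ be the semiclassical Weyl quantization, and let $\mathcal S$ be the space of smooth functions on $\R^{2N}$ that are bounded together with all their derivatives. We use the following standard facts \cite[Ch.~7--9]{DiSj}, \cite[Ch.~4]{Zworski}. They hold uniformly for $f,g$ in bounded subsets of $\mathcal S$ and $\chi$ in bounded subsets of $C_c^\infty(\R^{2N})$.
\begin{itemize}
\item[(W1)] $\|\Op f\|=O(1)$, and $\frac i\hbar[\Op f,\Op g]=\Op(\{f,g\}+\hbar f_\hbar)$ with $f_\hbar$ bounded in $\mathcal S$.
\item[(W2)] $\|\Op\chi\|_1=O(1)$. Both $\Op f\Op\chi$ and $\Op\chi\Op f$ equal $\Op(f\chi)+O(\hbar)$ in $\|\cdot\|_1$. If $\chi(x,u)=\chi_1(x)\chi_2(u)$, then $\|\chi_1(x)\chi_2(\hat u)-\Op\chi\|_1=O(\hbar)$.
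\item[(W3)] $\Tr\Op\chi=\int\chi$, and $\|\Op\chi\|_2=\|\chi\|_{L^2}$.
\end{itemize}

To cover Theorem~\ref{th:line}(b) as well, we allow any weights $\gamma_1,\gamma_2>0$ and introduce a second parameter $0<\sigma\leq1$. Define the bounded skew-adjoint operators
\[
X=\frac i\hbar\sigma^{\gamma_1}\varphi(x),\qquad Y=\frac i\hbar\sigma^{\gamma_2}\psi(\hat u).
\]
Under (\ref{eq:rates}) we take $\sigma=\hbar$, so that $X=i\tau\varphi(x)$ and $Y=i\rho\psi(\hat u)$. For a word $w$ in two letters and their inverses, put $W=w(e^X,e^Y)$. Write its formal Baker--Campbell--Hausdorff series as
\begin{equation}\label{eq:series}
\log w(\exp\varphi,\exp\psi)=\sum_{\gamma>0}H_\gamma,\qquad H_\gamma\in\fL_\gamma.
\end{equation}
Only finitely many weights lie below any given bound. The theorem rests on two lemmas, in which $\chi\in C_c^\infty(\mathcal O)$ is fixed.

\begin{lem}\label{lem:zero}
Assume (H), and let $\gamma$ be the least weight with $H_\gamma\neq0$. If $\sigma\to0$ and $\hbar=o(\sigma^\gamma)$, then $\Tr(W\Op\chi)\to0$.
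\end{lem}

\begin{lem}\label{lem:one}
If $\sigma=\hbar\to0$ and $H_\gamma=0$ for all $\gamma<1$, then $\Tr(W\Op\chi)\to\int\chi e^{iH_1}$.
\end{lem}

Both use the same expansion. For bounded $B$ and bounded skew-adjoint $A$, Taylor's formula gives
\[
\Big\|e^ABe^{-A}-\sum_{j\leq K}\frac{\ad_A^jB}{j!}\Big\|\leq\|\ad_A^{K+1}B\|.
\]
By (W1), a string of operations $\ad_X,\ad_Y$ of total weight $\gamma'$ sends $\Op f$ to $\sigma^{\gamma'}(\Op\tilde f+O(\hbar))$. Here $\tilde f$ is obtained from $f$ by the corresponding string of operations $\ad\varphi=\{\varphi,\cdot\}$ and $\ad\psi=\{\psi,\cdot\}$. Fix $f\in\mathcal S$ and $\gamma>0$, and apply Taylor's formula to one letter of $w$ at a time, with $K\min(\gamma_1,\gamma_2)>\gamma$. Later conjugations do not change the norms of earlier remainders. We obtain, in operator norm,
\begin{equation}\label{eq:expansion}
W(\Op f)W^{-1}=\sum_{0\leq\gamma'\leq\gamma}\sigma^{\gamma'}\Op f_{\gamma'}+O(\hbar+\sigma^{\gamma^+})
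\end{equation}
for some $\gamma^+>\gamma$, uniformly in $0<\sigma,\hbar\leq1$. The function $f_{\gamma'}\in\mathcal S$ is the component of weight $\gamma'$ of the formal series $w(e^{\ad\varphi},e^{\ad\psi})f$. In particular, $f_0=f$.

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Let $z\in C_c^\infty(\R^{2N})$ agree on $\mathcal O$ with one of the $2N$ coordinates, and put $Z=\Op z$. On $\mathcal O$ we have the formal identity
\[
w(e^{\ad\varphi},e^{\ad\psi})z=\exp\Big(\sum_{\gamma'}\ad H_{\gamma'}\Big)z.
\]
Hence, on $\mathcal O$, $z_{\gamma'}=0$ for $0<\gamma'<\gamma$, and $z_\gamma=\{H_\gamma,z\}$. By (\ref{eq:expansion}), (W2), and $\hbar=o(\sigma^\gamma)$,
\[
(\Op\chi)(WZW^{-1}-Z)=\sigma^\gamma\Op(\chi\{H_\gamma,z\})+o(\sigma^\gamma)\qquad\text{in }\|\cdot\|_1.
\]
Multiply on the right by $W$ and take traces. By cyclicity, the left side becomes $\Tr([Z,\Op\chi]W)$, which is $O(\hbar)$ by (W2). Dividing by $\sigma^\gamma$, we find that
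\[
\Tr\big(W\Op(\chi\,\partial_jH_\gamma)\big)\to0
\]
for every $\chi\in C_c^\infty(\mathcal O)$ and each of the $2N$ partial derivatives.

Let $\mathcal O'=\mathcal O\cap\{\nabla H_\gamma\neq0\}$. Every $\chi'\in C_c^\infty(\mathcal O')$ equals $\sum_j(\chi'\partial_jH_\gamma/|\nabla H_\gamma|^2)\,\partial_jH_\gamma$, so the lemma holds for $\chi'$. A bracket of length at least two has weight greater than both $\gamma_1$ and $\gamma_2$. Thus $H_\gamma$ is either a combination of $\varphi$ and $\psi$ or a combination of brackets of length at least two. It is non-constant in both cases, in the second by (H). By analyticity, $\mathcal O'$ has full measure in $\mathcal O$, so we can approximate $\chi$ in $L^2$ by functions $\chi'\in C_c^\infty(\mathcal O')$. Fix $\chi_0\in C_c^\infty(\R^{2N})$ equal to one on $\mathcal O$. By (W2), (W3), and the Cauchy--Schwarz inequality,
\[
|\Tr(W\Op(\chi-\chi'))|\leq\|\chi-\chi'\|_{L^2}\|\chi_0\|_{L^2}+O(\hbar),
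\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
For $0<r\leq1$, let $W_r$ be the operator $W$ formed with $\sigma=r\hbar$. Then $W_1=W$, and $W_r\to I$ in norm as $r\to0$. By the product rule, $rW_r^{-1}\partial_rW_r$ is a sum with one term for each letter of $w$. That term is $\pm\gamma_1X$ or $\pm\gamma_2Y$, conjugated by the inverse of the part of the word to its right. Apply (\ref{eq:expansion}) to these conjugations, with $\gamma=1$. Since $\sigma\leq\hbar$, there is $c>0$ such that
\begin{equation}\label{eq:logder}
rW_r^{-1}\partial_rW_r=\frac i\hbar\sum_{0<\gamma\leq1}\sigma^\gamma\Op h_\gamma+O(\sigma^c),
\end{equation}
where the $h_\gamma\in\mathcal S$ do not depend on $r$ or $\hbar$.

The same product rule holds for formal series. Put $L_r=\sum r^\gamma H_\gamma$. On $\mathcal O$, it follows that $r^\gamma h_\gamma$ is the component of weight $\gamma$ of
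\[
re^{-L_r}\partial_re^{L_r}=\sum_{j\geq0}\frac{(-\ad L_r)^j}{(j+1)!}\,r\partial_rL_r.
\]
By hypothesis, we thus have $h_\gamma=0$ on $\mathcal O$ for $\gamma<1$, and $h_1=H_1$ on $\mathcal O$. Let $\chi_r=e^{i(1-r)H_1}\chi$. By (\ref{eq:logder}) and (W2), after decreasing $c$ if necessary,
\[
\|\partial_r(W_r\Op\chi_r)\|_1=\|(W_r^{-1}\partial_rW_r)\Op\chi_r-i\Op(H_1\chi_r)\|_1=O\big((r\hbar)^c/r\big).
\]
Integration over $0<r\leq1$ gives $\|W\Op\chi-\Op(e^{iH_1}\chi)\|_1=O(\hbar^c)$. We conclude by (W3).
\end{proof}

We now prove the theorem. Since $\nabla\varphi\neq0$ almost everywhere in $P$, the image under $\varphi$ of Lebesgue measure on $P$ has an integrable density. For a bounded Borel function $A$ on the circle, $A(e^{i\tau y})$ tends weak-$*$ in $L^\infty(\R)$ to the mean of $A$. Therefore
\begin{equation}\label{eq:equi}
\int_PA(e^{i\tau\varphi(x)})\,dx\to\frac{m(P)}{2\pi}\int_0^{2\pi}A(e^{iy})\,dy,
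\end{equation}
and likewise for $\psi$. In particular,
\[
\Tr\mathcal U=m(P_\tau)m(Q_\rho)\to m(P)m(Q)\,\eta_1\eta_2.
\]
We have $\theta(a^jb^k)=0$ unless $j=k=0$. Hence $a$ and $b$ have uniform spectral distributions, and $\theta(pq)=\eta_1\eta_2$.

For $n\geq2$ we have $\Tr\mathcal U^n=\Tr\mathcal K^n$, where $\mathcal K=\one_{P_\tau}(x)\one_{Q_\rho}(\hat u)$. Let $A$ and $B$ be Fej\'er means of $\one_E$ and $\one_F$; these are trigonometric polynomials with values in $[0,1]$. Take $\chi_1\in C_c^\infty(P')$ and $\chi_2\in C_c^\infty(Q')$ with values in $[0,1]$, and put
\[
\chi(x,u)=\chi_1(x)\chi_2(u),\qquad J=\chi_1(x)\chi_2(\hat u),\qquad\widetilde{\mathcal K}=A(e^X)\,J\,B(e^Y).
\]
We have $\|f(x)g(\hat u)\|_2=\|f\|_{L^2}\|g\|_{L^2}$. By (\ref{eq:equi}), $\limsup_\beta\|\mathcal K-\widetilde{\mathcal K}\|_2$ therefore tends to zero as $\chi_1,\chi_2,A,B$ approach $\one_P,\one_Q,\one_E,\one_F$ in $L^2$. Both operators are contractions with uniformly bounded Hilbert--Schmidt norms, so
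\begin{equation}\label{eq:approx}
|\Tr\mathcal K^n-\Tr\widetilde{\mathcal K}^n|\leq Cn\|\mathcal K-\widetilde{\mathcal K}\|_2.
\end{equation}

The operator $\widetilde{\mathcal K}^n$ is a fixed finite linear combination of products
\[
e^{j_1X}Je^{k_1Y}\cdots e^{j_nX}Je^{k_nY}.
\]
By (W1), $\|[e^{jX},J]\|\leq|j|\,\|[X,J]\|=O(\sigma^{\gamma_1})$, and similarly for $Y$. We move the factors $J$ to the right one at a time. Each error term contains one of these commutators and at least one other factor $J$, for which $\|J\|_1=O(1)$. By (W2), the product therefore equals $W\Op(\chi^n)+o(1)$ in $\|\cdot\|_1$, where $W=e^{j_1X}e^{k_1Y}\cdots e^{j_nX}e^{k_nY}$.

By Lemmas~\ref{lem:zero} and~\ref{lem:one}, its trace tends to $\int\chi^ne^{iH_1}$ if all $H_\gamma$ with $\gamma<1$ vanish, and to zero otherwise. Letting $\chi_1\to\one_P$ and $\chi_2\to\one_Q$, we see that $\lim_\beta\Tr\widetilde{\mathcal K}^n$ tends to $m(P)m(Q)\,\theta((A(a)B(b))^n)$. Next let $A\to\one_E$ and $B\to\one_F$. The contractions $A(a)$ and $B(b)$ tend to $p$ and $q$ in the $L^2$ norm of $\theta$. With (\ref{eq:approx}), this proves that the eigenvalues $\lambda_k$ of $\mathcal U$ satisfy
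\[
\frac1{n_\beta}\sum_k\lambda_k^n\to\theta((pq)^n)=\int\lambda^n\,d\nu\qquad(n\geq1).
\]
Thus the measures $n_\beta^{-1}\sum_k\lambda_k\delta_{\lambda_k}$ converge weakly on $[0,1]$ to $\lambda\,d\nu$. Testing against the semicontinuous functions $\lambda^{-1}\one_{(\epsilon,1]}$ and $\lambda^{-1}\one_{[\epsilon,1]}$ gives the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:criterion}}
If $\gamma_1+\gamma_2>1$ or $\{\varphi,\psi\}\equiv0$, then $G$ is abelian. The operator $pqp$ is then a projection of trace $\eta_1\eta_2$, and (\ref{eq:landau}) follows from Theorem~\ref{th:limit}.

Otherwise $\{\varphi,\psi\}$ is a non-zero element of $\fn$, and $G$ is not abelian. Let $\widehat E_j$ and $\widehat F_k$ be the Fourier coefficients of $\one_E$ and $\one_F$. The trace $\theta(a^jb^ka^{j'}b^{k'})$ vanishes unless $j'=-j$ and $k'=-k$. Approximation by Fej\'er means and Parseval's identity give
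\[
\int\lambda(1-\lambda)\,d\nu=\sum_{j,k}|\widehat E_j|^2|\widehat F_k|^2\big(1-\operatorname{Re}\theta(a^jb^ka^{-j}b^{-k})\big).
\]
The logarithm of $a^jb^ka^{-j}b^{-k}$ is $jk\{\varphi,\psi\}$ plus terms of higher weight. Let $jk\neq0$. If $\gamma_1+\gamma_2<1$, the trace of this commutator is zero. If $\gamma_1+\gamma_2=1$, it is the mean of $e^{ijk\{\varphi,\psi\}}$ over $P\times Q$. Its real part is then less than one, because the bracket is analytic and, by (H), non-constant. Since $0<\eta_1,\eta_2<1$, the sum is positive in both cases. Hence $\nu((0,1))>0$, and (\ref{eq:landau}) fails.

For the last assertion, let $f\geq0$ be continuous on $[0,1]$ with $\int f\,d\nu=0$. We must show that $f=0$. The trace is faithful, so $f(pqp)=0$. The quotient $\fn/\fn^3$ is the Heisenberg algebra, so $G$ maps onto the discrete Heisenberg group, with $a,b$ going to its standard generators. Let $z_1,z_2$ be the initial points of the arcs $E,F$. For each $\kappa>0$, the operators
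\[
a_\kappa=z_1e^{i\kappa x},\qquad b_\kappa=z_2e^{\kappa\,d/dx}
\]
therefore define a unitary representation of $G$ on $L^2(\R)$. Since $G$ is amenable, it extends to the reduced $C^*$-algebra of $G$. By \cite[Prop.~2.10.2]{Dixmier}, a representation of a $C^*$-subalgebra extends to a representation of the ambient $C^*$-algebra on a larger Hilbert space. Let $\Lambda$ be such an extension to the $C^*$-algebra generated by $a,b,p,q$.

If $0\leq g_-\leq\one_E\leq g_+\leq1$ are continuous and $\xi\in L^2(\R)$, then
\[
\|\Lambda(p)\xi-g_-(a_\kappa)\xi\|^2\leq\langle(g_+-g_-)(a_\kappa)\xi,\xi\rangle.
\]
The right side can be made arbitrarily small, since $a_\kappa$ has no eigenvalues. Thus $\Lambda(p)$ acts on $L^2(\R)$ as $p_\kappa=\one_E(a_\kappa)$. Likewise $\Lambda(q)$ acts as $q_\kappa=\one_F(b_\kappa)$, and so $f(p_\kappa q_\kappa p_\kappa)=0$. As $\kappa\to0$, these projections converge strongly to $\prD_{(0,\infty)}$ and $\prB_{(0,\infty)}$. Therefore $f(\prD_{(0,\infty)}\prB_{(0,\infty)}\prD_{(0,\infty)})=0$. On $L^2(0,\infty)$, the Mellin transform turns this last product of projections into multiplication by $(1+e^{2\pi y})^{-1}$, $y\in\R$. Its spectrum is $[0,1]$, so $f=0$.\hfill$\square$

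\subsection{Proof of Theorem~\ref{th:growth}}
Here $G$ acts on $\ell^2(G)$ by left translation, and $\theta(y)=\langle y\delta_1,\delta_1\rangle$. By Theorem~\ref{th:limit}, it suffices to prove
\begin{equation}\label{eq:goal}
\nu((\epsilon,1])\geq c\,\eta^D,\qquad\nu([\epsilon,1])\leq C\eta^D.
\end{equation}
Since $\varphi$ and $\psi$ are independent modulo $\fn^2$, there are characters of $G$ with any prescribed values on $a$ and $b$. Conjugation by multiplication by such a character rotates $a$ and $b$, and preserves $\theta$. We may thus assume that $E=F=\{e^{iy}:|y|\leq\pi\eta\}$. For every integer $n$ we then have
\begin{equation}\label{eq:arc}
\|(a^n-1)p\|\leq\pi\eta|n|,\qquad1-p\leq\frac{(1-a)^*(1-a)}{4\eta^2},
\end{equation}
and the same holds for $b$ and $q$.

The upper bound rests on three lemmas. Together they show that the operator $qwp$ is almost the same for about $\eta^{-D}$ distinct group elements $w$. Bessel's inequality then bounds the number of its large singular values. The first lemma is in the spirit of the Mautner phenomenon and of Leibman's study of unitary actions of nilpotent groups~\cite{Leibman}. The third is a version of the usual count behind (\ref{eq:bass}). By an \emph{$\ell$-word} we mean a product $a^{n_1}b^{n_2}\cdots a^{n_{2\ell-1}}b^{n_{2\ell}}$ with integer exponents, which may be zero.

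\begin{lem}\label{lem:commute}
Let $\fh$ be a nilpotent Lie algebra over $\Q$, and let the discrete group $\exp\fh$ act unitarily on a Hilbert space. For $V\in\fh$, let $\Pi_V$ be the orthogonal projection onto the vectors fixed by $\exp(\Q V)$. Then the projections $\Pi_V$ commute with one another.
\end{lem}

\begin{lem}\label{lem:rigid}
For every $\ell\geq1$ and $\kappa>0$ there is an integer $M\geq1$ with the following property. For all $\eta\in(0,1)$, and all $\ell$-words $w$ whose exponents are multiples of $M$ of absolute value at most $1/(M\eta)$,
\[
\|qwp-qp\|\leq\kappa.
\]
\end{lem}

\begin{lem}\label{lem:count}
There is an $\ell$ such that, for all integers $M,R\geq1$, the $\ell$-words whose exponents are multiples of $M$ of absolute value at most $MR$ represent at least $R^D$ distinct elements of $G$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:commute}]
We first record a standard fact. If $S\subset\fh$ generates the subalgebra $\mathfrak s$, then the groups $\exp(\Q V)$, $V\in S$, generate $\exp\mathfrak s$. Indeed, modulo $\exp\mathfrak s^{j+1}$, each element of $\exp\mathfrak s^j$ is a product of commutators of length $j$ of elements of these groups, and one descends the lower central series. Writing $\Pi_S$ for the projection onto the vectors fixed by all these groups, we get
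\begin{equation}\label{eq:generate}
\Pi_S=\Pi_{\mathfrak s}.
\end{equation}

We prove that $\Pi_V$ and $\Pi_U$ commute by induction on the nilpotency class $k$ of the subalgebra generated by $V$ and $U$. If $k\leq1$, the two groups commute, and so do the projections. Let $k\geq2$, and put
\[
V_j=e^{j\ad U}V=\sum_{l=0}^{k-1}\frac{j^l}{l!}(\ad U)^lV,\qquad j=0,1,2,\dots.
\]
Any two of these elements differ by a combination of brackets of length at least two in $V,U$. They therefore generate a subalgebra of class at most $k-1$. By induction, the projections $\Pi_{V_j}$ commute.

Let $S$ be the linear span of the elements $(\ad U)^lV$, $l\geq0$. By Vandermonde's determinant, the $V_j$ with any $k$ distinct indices span $S$. By (\ref{eq:generate}), the product of the corresponding $k$ projections is $\Pi_S$. Hence $\Pi_j'=\Pi_{V_j}-\Pi_S$ are commuting projections, any $k$ of which have product zero. It follows that
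\[
\Pi_1'+\dots+\Pi_n'\leq k-1\qquad\text{for every }n.
\]
The space $S$ is invariant under $\ad U$, so $\Pi_S$ commutes with $\exp(\Q U)$ and with $\Pi_U$. Consequently $\Pi_j'=\exp(jU)\Pi_0'\exp(-jU)$, and $\Pi_U\Pi_j'\Pi_U=\Pi_U\Pi_0'\Pi_U$. We obtain $n\,\Pi_U\Pi_0'\Pi_U\leq k-1$ for all $n$, whence $\Pi_0'\Pi_U=0$. Thus $\Pi_V\Pi_U=\Pi_S\Pi_U$ is self-adjoint, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Suppose that the property fails for each $M=k!$, $k=1,2,\dots$. We obtain duty cycles $\eta_{(k)}$, corresponding projections $p_k,q_k$, and $\ell$-words $w_k$ with exponents $n_{j,k}$, such that
\[
k!\mid n_{j,k},\qquad\eta_{(k)}|n_{j,k}|\leq1/k!,\qquad\|q_kw_kp_k-q_kp_k\|>\kappa.
\]
Fix a free ultrafilter $\omega$ on the positive integers. A bounded sequence of operators acts on the Hilbert space ultrapower of $\ell^2(G)$, with norm equal to the limit of the norms along $\omega$. In this way $(p_k)$ and $(q_k)$ define projections $\mathbf p$ and $\mathbf q$, and the algebraic ultrapower $G^\omega$ acts unitarily. The element $\mathbf w=(w_k)$ satisfies
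\begin{equation}\label{eq:contra}
\|\mathbf q\mathbf w\mathbf p-\mathbf q\mathbf p\|\geq\kappa.
\end{equation}

The algebraic ultrapower $\fn^\omega$ is a nilpotent Lie algebra over $\Q$, and $G^\omega\subset\exp\fn^\omega$. For $1\leq j\leq2\ell$, define $V_j\in\fn^\omega$ by the sequence $(n_{j,k}\varphi)_k$ if $j$ is odd, and by $(n_{j,k}\psi)_k$ if $j$ is even. Let $\fh$ be the subalgebra they generate. For each $r\in\Q$, the number $rn_{j,k}$ is an integer for all large $k$, so $\exp(rV_j)\in G^\omega$. By the fact preceding (\ref{eq:generate}), $\exp\fh\subset G^\omega$. Thus Lemma~\ref{lem:commute} applies to $\fh$. Note also that $\mathbf w=\exp V_1\cdots\exp V_{2\ell}$ lies in $\exp\fh$.

By (\ref{eq:arc}), $\|(a^{rn_{j,k}}-1)p_k\|\leq\pi|r|/k!$ for large $k$, and similarly for $b$ and $q_k$. Hence $\Pi_{V_j}\mathbf p=\mathbf p$ for odd $j$, and $\mathbf q\Pi_{V_j}=\mathbf q$ for even $j$. For every $g\in\exp\fh$, it follows that
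\[
\mathbf qg\mathbf p=\mathbf q\Big(\prod_{j\text{ even}}\Pi_{V_j}\prod_{j\text{ odd}}\Pi_{\Ad(g)V_j}\Big)g\mathbf p.
\]
By Lemma~\ref{lem:commute}, the product in parentheses is the projection onto the intersection of the ranges of its factors. The $2\ell$ elements indexing these factors are congruent to $V_1,\dots,V_{2\ell}$ modulo $[\fh,\fh]$. Since $\fh$ is nilpotent, they generate $\fh$. By (\ref{eq:generate}), the product is $\Pi_\fh$. Therefore
\[
\mathbf qg\mathbf p=\mathbf q\Pi_\fh g\mathbf p=\mathbf q\Pi_\fh\mathbf p
\]
does not depend on $g$. Taking $g=\mathbf w$ and $g=1$ contradicts (\ref{eq:contra}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For each $j$, choose commutators $c_{j,1},\dots,c_{j,d_j}$ of length $j$ in $a,b$ whose images in $G_j/G_{j+1}$ are linearly independent over $\mathbb Z$. Such a commutator is multilinear in its entries modulo $G_{j+1}$. Raising the entries of $c_{j,l}$ to the powers $Mn_1,\dots,Mn_j$ thus gives $c_{j,l}^{M^jn_1\cdots n_j}$ modulo $G_{j+1}$.

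By expansion in base $R$, each integer $0\leq n<R^j$ is a sum of $j$ products $n_1\cdots n_j$ whose factors are integers in $[0,R]$. So there is an element $c_{j,l}(n)\in G_j$, congruent to $c_{j,l}^{M^jn}$ modulo $G_{j+1}$, that is a product of admissible powers of $a$ and $b$. The number of these powers depends only on $j$.

Form the products $\prod_j\prod_lc_{j,l}(n_{j,l})$, in increasing order of $j$, with $0\leq n_{j,l}<R^j$. After inserting zero exponents, they are admissible $\ell$-words for an $\ell$ independent of $M$ and $R$. If two arrays $(n_{j,l})$ first differ at level $j$, cancel the common initial factors and reduce modulo $G_{j+1}$. The results differ, so the two products are distinct. The number of arrays is $R^{\sum jd_j}=R^D$.
\end{proof}

\emph{The upper bound in (\ref{eq:goal}).}
Take $\ell$ from Lemma~\ref{lem:count}, and $M$ from Lemma~\ref{lem:rigid} with $\kappa=\sqrt\epsilon/2$. If $\eta>M^{-2}$, the bound follows from $\nu([\epsilon,1])\leq1$. Otherwise put $R=\lfloor1/(M^2\eta)\rfloor\geq1/(2M^2\eta)$. By the two lemmas, at least $R^D$ elements $w\in G$ satisfy $\|qwp-qp\|\leq\sqrt\epsilon/2$.

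Let $f=\one_{[\epsilon,1]}(pqp)$, so that $f\leq p$. Put $y=(pqp)^{-1/2}fq$, the inverse being taken on the range of $f$. Then
\[
yy^*=f,\qquad y=fy=pyq,\qquad yqp=(pqp)^{1/2}f.
\]
By cyclicity,
\[
\theta(yw)=\theta(yqwp)=\theta\big((pqp)^{1/2}f\big)+\theta\big(fy(qwp-qp)f\big).
\]
The first term is at least $\sqrt\epsilon\,\theta(f)$. For our elements $w$, the second has absolute value at most $\sqrt\epsilon\,\theta(f)/2$. Since $\theta(yw)=\langle\delta_w,y^*\delta_1\rangle$, Bessel's inequality gives
\[
R^D\,\frac\epsilon4\,\theta(f)^2\leq\|y^*\delta_1\|^2=\theta(f).
\]
Hence $\nu([\epsilon,1])=\theta(f)\leq4\epsilon^{-1}(2M^2\eta)^D$.

\emph{The lower bound in (\ref{eq:goal}).}
We use the standard relation between volume growth and the bottom of the spectrum of the Laplacian (cf.~\cite{VSC}), and include the argument. Let
\[
\Delta=(1-a)^*(1-a)+(1-b)^*(1-b).
\]
For $R\geq2$, put $\zeta(g)=(R-|g|)_+$, where $|g|$ is the word length. Then $\|\zeta\|^2\geq R^2v(R/2)/4$ and $\langle\Delta\zeta,\zeta\rangle\leq2v(R+1)$. By (\ref{eq:bass}), $\langle\Delta\zeta,\zeta\rangle\leq C_0R^{-2}\|\zeta\|^2$ for a constant $C_0$.

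Let $f$ now be the spectral projection of $\Delta$ on $[0,2C_0R^{-2}]$. Chebyshev's inequality gives $\|f\zeta\|^2\geq\|\zeta\|^2/2$. On the other hand, $\|f\delta_g\|^2=\theta(f)$ for every $g$, so
\[
\|f\zeta\|^2\leq\Big(\sum_g\zeta(g)\Big)^2\theta(f)\leq v(R)\,\|\zeta\|^2\,\theta(f).
\]
Thus $\theta(f)\geq1/(2v(R))$.

Take $R=K/\eta$ with $K\geq2$. By (\ref{eq:arc}), both $\|(1-p)f\|$ and $\|(1-q)f\|$ are at most $\sqrt{C_0}/K$. Since
\[
1-pqp=(1-p)+p(1-q)+pq(1-p),
\]
we can fix $K$, independently of $\eta$, so that $\|(1-pqp)f\|<1-\epsilon$. The ranges of $f$ and $\one_{[0,\epsilon]}(pqp)$ then intersect trivially. In a finite von Neumann algebra, the normalized traces of two such projections add up to at most one. Therefore
\[
\nu((\epsilon,1])\geq\theta(f)\geq\frac{\eta^D}{2c_2K^D},
\]
which completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:line}}
We need one more lemma. Its proof is the classical degree argument for compositions of polynomial shears; see, for example, \cite{FM}.

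\begin{lem}\label{lem:free}
Let $N=1$ and $\gamma_1=\gamma_2$, and let $\varphi,\psi$ be polynomials of degree at least two. Then the series (\ref{eq:series}) of every non-empty reduced word is non-zero.
\end{lem}

\begin{proof}
On polynomials in $(x,u)$, the operators $e^{ns\ad\varphi}$ and $e^{ns\ad\psi}$ act by composition with the shears
\[
(x,u)\mapsto(x,\,u-ns\varphi'(x)),\qquad(x,u)\mapsto(x+ns\psi'(u),\,u).
\]
Weight is proportional to length. So if the series vanished, a non-empty alternating composition of these shears, with all $n\neq0$, would be the identity for every $s$. Apply it to a point at which $\varphi'(x)\psi'(u)\neq0$, and regard the coordinates as polynomials in $s$. After the first shear, the modified coordinate has degree one and the other is constant. If the coordinate last modified has degree $d$, greater than that of the other, the next shear adds to the other a polynomial of degree at least $d+1$. The final point therefore depends on $s$, a contradiction.
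\end{proof}

For part (a), the condition on $\alpha$ says that $k(1-\alpha)<1<(k+1)(1-\alpha)$. The rates are thus non-critical, and $\fn=\mathfrak V_1\oplus\dots\oplus\mathfrak V_k$, where $\mathfrak V_j$ is the rational span of the brackets of length $j$. We have $\mathfrak V_{j+1}=\{\mathfrak V_1,\mathfrak V_j\}$, so $\fn^j=\mathfrak V_j\oplus\dots\oplus\mathfrak V_k$. Theorem~\ref{th:growth} applies with
\[
D_k=\sum_{j=1}^kj\dim_\Q\mathfrak V_j.
\]
If some $\mathfrak V_j$ were zero, all later ones would be zero too. Every word in the $j$-th term of the lower central series of the free group would then have zero series, contrary to Lemma~\ref{lem:free}. Hence the $D_k$ increase strictly.

The spaces $\mathfrak V_1$ and $\mathfrak V_2$ have bases $(\varphi,\psi)$ and $(\varphi'\psi')$. The space $\mathfrak V_3$ is spanned by $(\varphi')^2\psi''$ and $\varphi''(\psi')^2$, which are non-zero and have different degrees in $x$. This gives $D_1=2$, $D_2=4$, and $D_3=10$. For $\varphi=x^2$ and $\psi=u^2$, induction shows that $\mathfrak V_j$ has basis $(x^2,u^2)$ for odd $j$ and $(xu)$ for even $j$. This gives (\ref{eq:fresnel}).

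For part (b), take $\gamma_1=\gamma_2=1$ and $\sigma=\tau/\beta$ in the proof of Theorem~\ref{th:limit}. Again $X=i\tau\varphi(x)$ and $Y=i\rho\psi(\hat u)$. By hypothesis, $\sigma\to0$ and $\hbar=o(\sigma^\gamma)$ for every $\gamma$. Lemmas~\ref{lem:zero} and~\ref{lem:free} give $\Tr(W\Op\chi)\to0$ for every word that is non-trivial in the free group. For the trivial word, the trace is $\int\chi$.

The moment computation in that proof used only the limits of these traces and the facts that $\tau,\rho\to\infty$ and $\sigma\to0$. Its conclusion therefore holds with $G$ replaced by the free group on $a,b$, and $\theta$ by the trace of its regular representation. The projections $p$ and $q$ are then freely independent, each of trace $\eta$. For such projections, the law of $pqp$ on $(0,1]$ consists of an atom of mass $(2\eta-1)_+$ at one and the density in (\ref{eq:wachter}); see \cite[Example~3.6.7]{VDN}. It has no atom at $\epsilon$, so the limit exists and equals (\ref{eq:wachter}).\hfill$\square$

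\end{document}
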